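# The Two Ends of a Moving Average

Claude

*Autonomous unpublished manuscript*

### or

### Why can't **x** predict *y* any better?

**Abstract**

Robertson & Wright (2012) showed that the ARMA parameters of a series place a floor and a ceiling on the $R^2$ of any predictive system that generates it. Their proof of the ceiling constructs a best possible predictor from a nonfundamental representation. This paper deduces the ceiling from the floor. The quasi-differenced series is a finite moving average, and the floor says that its first term cannot be large. Reading the moving average backwards shows that its last term cannot be large either. Since the covariance of the two terms is known, the first cannot be small. The proof is self-contained and gives the full result, including attainment of both bounds.

## 1 Introduction

Suppose that a stationary series $y_t$ is generated by a predictive regression on $r$ autoregressive predictors, and that only the univariate properties of $y_t$ are known. Let $\sigma_u$ be the standard deviation of the regression error. Let $\sigma_\varepsilon$ and $\theta_1,\ldots,\theta_r$ be the innovation standard deviation and the MA parameters of the univariate model. The main result of Robertson & Wright (2012, henceforth RW), their Proposition 1, is a pair of bounds on $R^2$ equivalent to

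$$\sigma_\varepsilon\,|\theta_1\cdots\theta_r|\;\le\;\sigma_u\;\le\;\sigma_\varepsilon .$$

The right-hand inequality says that extra information cannot hurt. The substance lies in the left-hand one, which limits how much it can help. I show that the left-hand inequality follows from the right-hand one by reversing a finite sum and using Cauchy–Schwarz once.

Earlier arguments identify the extreme model and then compare every other model with it. RW use a nonfundamental representation in the sense of Lippi & Reichlin (1994), and Mitchell, Robertson & Wright (2019) develop the bounds further.[^1] The bounds can also be extracted from stochastic realisation theory (Anderson, 1973; Faurre, 1976; Lindquist & Picci, 2015). There the state covariance matrices of minimal models lie between two extremes, which correspond to the minimum and maximum phase spectral factors.

The ingredients used here are classical. The right-hand inequality is the extremal property of minimum phase, or outer, factors (see Dritschel & Woerdeman, 2005, Section 3). That reversing a filter preserves its autocovariances is textbook material (Oppenheim & Schafer, 1989). The idea that reversal exchanges the two extremes is familiar from realisation theory and from related matrix equations (Engwerda, Ran & Rijkeboer, 1993). What I have not seen elsewhere is the observation that, for any number of correlated shocks, the two end terms and a single autocovariance are enough to prove the bounds. No result from these sources is assumed below.

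Section 2 sets out the model. Section 3 states the bounds and explains the argument, and Section 4 gives an example. Section 5 compares the proof with its predecessors, and Section 6 sums up. The proofs are in the Appendix.

## 2 ARMA Representations and Predictive Systems

All variables have mean zero and finite variance. The series $y_t$ is real, but as in RW the predictors may be complex. I therefore write $\langle a,b\rangle=E(a\bar b)$ and $\|a\|^2=\langle a,a\rangle$; with real predictors all bars can be ignored. A scalar or vector process is *white noise* if it is serially uncorrelated with a constant, possibly singular, covariance matrix. $L$ is the lag operator.

### 2.1 The Fundamental Representation

Let $r\ge1$ and

$$\lambda(L)y_t=\theta(L)\varepsilon_t,\qquad \lambda(L)=\prod_{i=1}^r(1-\lambda_iL),\quad \theta(L)=\prod_{i=1}^r(1-\theta_iL), \tag{1}$$

where both polynomials have real coefficients, $|\lambda_i|<1$, $|\theta_i|<1$, and $\varepsilon_t$ is white noise with variance $\sigma_\varepsilon^2>0$. This representation has predictive $R^2$

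$$R_F^2=1-\sigma_\varepsilon^2/\sigma_y^2. \tag{2}$$

Write $c=\prod_i(-\theta_i)$ for the coefficient of $L^r$ in $\theta(L)$.

### 2.2 The Nonfundamental Representation

If no $\theta_i$ is zero, inverting all of them gives the representation

$$\lambda(L)y_t=\theta^N(L)\eta_t,\qquad \theta^N(L)=\prod_{i=1}^r(1-\theta_i^{-1}L), \tag{3}$$

with $\eta_t$ real white noise. Define

$$R_N^2=1-(1-R_F^2)\prod_{i=1}^r\theta_i^2=1-c^2\sigma_\varepsilon^2/\sigma_y^2. \tag{4}$$

That (4) is the predictive $R^2$ of (3) is part of what will be proved.

### 2.3 The Predictive System

A predictive system with $r$ predictors is

$$y_t=\boldsymbol\beta'\mathbf x_{t-1}+u_t, \tag{5}$$

$$\mathbf x_t=\Lambda\mathbf x_{t-1}+\mathbf v_t. \tag{6}$$

The assumptions are numbered as in RW.

**Assumption A1:** *$\mathbf x_t$ is the stationary solution of (6).*

**Assumption A2:** *$\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_r)$, with distinct $\lambda_i$.*

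**Assumption A3:** *$(u_t,\mathbf v_t')'$ is white noise, with covariance matrix $\Omega$.*

**Assumptions A4 to A6:** *For all $i$ and $j$: (A4) $\lambda_i\neq0$; (A5) $\theta_j\ne\lambda_i$; (A6) $\theta_i\ne0$.*

RW take the disturbances to be IID, which is a special case of A3. They begin with an ARMA$(p,q)$, but A4 to A6 exclude zero and cancelling factors from the system's ARMA$(r,r)$ reduced form. Their proposition thus concerns $p=q=r$, as in (1).

### 2.4 The Predictive System as a Moving Average

Let $\lambda_{-i}(L)=\prod_{j\ne i}(1-\lambda_jL)$. Applying $\lambda(L)$ to (5) and using $(1-\lambda_iL)x_{i,t}=v_{i,t}$ gives

$$z_t\equiv\lambda(L)y_t=\lambda(L)u_t+\sum_{i=1}^r\beta_i\lambda_{-i}(L)v_{i,t-1}. \tag{7}$$

Only disturbances dated $t,\ldots,t-r$ appear. Grouping them by date,

$$z_t=e_{0,t}+e_{1,t-1}+\cdots+e_{r,t-r}, \tag{8}$$

where each $e_{j,t}$ is a fixed linear combination of $u_t$ and the elements of $\mathbf v_t$. Hence $(e_{0,t},\ldots,e_{r,t})$ is white noise, and the first term is the prediction error: $e_{0,t}=u_t$. I drop the date in contemporaneous moments such as $\langle e_r,e_0\rangle$.

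## 3 The Predictive Space

**Definition 1** ***(The predictive space)*** *$\mathbb P_{\boldsymbol\lambda,\boldsymbol\theta}$ is the set of parameters $\boldsymbol\Psi=(\Lambda,\boldsymbol\beta,\Omega)$ of systems satisfying A1 to A3 for which $y_t$ has the autocovariances implied by (1).*

RW match autocovariances only up to scale. This makes no difference, since rescaling leaves $R^2$ unchanged.

### 3.1 Bounds for the Predictive $R^2$

**Proposition 1** ***(The Robertson–Wright bounds)*** *Let $R^2(\boldsymbol\Psi)=1-\sigma_u^2/\sigma_y^2$. Under A4 to A6:*

*a) every $\boldsymbol\Psi\in\mathbb P_{\boldsymbol\lambda,\boldsymbol\theta}$ satisfies*

$$0<R_F^2\le R^2(\boldsymbol\Psi)\le R_N^2<1;$$

*b) $R_N^2$ is the predictive $R^2$ of (3), and both bounds are attained in $\mathbb P_{\boldsymbol\lambda,\boldsymbol\theta}$, so that $R^2_{\min}=R_F^2$ and $R^2_{\max}=R_N^2$.*

**Proof.** Given in Appendix A.1. ■

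The intuition comes from the two ends of (8). The first term, $u_t$, cannot be forecast linearly from earlier shocks, so it is part of the univariate forecast error. Its standard deviation is therefore at most $\sigma_\varepsilon$. Reversing the order of the terms changes no autocovariance, so the same is true of the last term.

Now $z_t$ and $z_{t-r}$ share shocks from just one date, through the last term of $z_t$ and the first term of $z_{t-r}$. The covariance of the two ends is thus the lag-$r$ autocovariance, which (1) fixes at $c\sigma_\varepsilon^2$. A prediction error with standard deviation below $|c|\sigma_\varepsilon$ would be too small to produce this covariance.

### 3.2 Extensions and Generalisations

Nothing in this subsection is needed for Proposition 1.

*General predictor dynamics.* The proof of $R_F^2\le R^2\le R_N^2$ uses only (8) and $e_{0,t}=u_t$. These hold for any $r\times r$ matrix $\Lambda$ with eigenvalues $\lambda_i$ inside the unit circle, since the sum in (7) becomes $\boldsymbol\beta'\,\mathrm{adj}(I-\Lambda L)\mathbf v_{t-1}$ and the adjugate has degree at most $r-1$. The weak inequalities therefore survive without A2 or A4 to A6. The product in (4) must then include all $r$ MA parameters, even those that vanish or cancel.

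*Unit MA roots.* The weak inequalities also hold when $|\theta_i|\le1$; see Appendix A.2.

## 4 An Illustrative Example: the ARMA(1,1)

With one predictor, (8) consists of nothing but its two ends:

$$(1-\lambda L)y_t=u_t+(\beta v_{t-1}-\lambda u_{t-1}).$$

Each of $u_t$ and $\beta v_t-\lambda u_t$ has standard deviation at most $\sigma_\varepsilon$, and their covariance is $-\theta\sigma_\varepsilon^2$. So each has standard deviation at least $|\theta|\sigma_\varepsilon$.

For $\lambda=0$, which Section 3.2 permits, $\sigma_y^2=(1+\theta^2)\sigma_\varepsilon^2$ and

$$\frac{\theta^2}{1+\theta^2}\le R^2\le\frac1{1+\theta^2}.$$

RW apply this case to changes in US inflation, using Stock & Watson's (2007) estimate $\theta=0.656$ for 1984–2004. The resulting interval is $[0.301,\,0.699]$.

## 5 Discussion

RW's proof (their Appendices A.1 and A.3) rests on three lemmas. One computes the variance of $\eta_t$ from the infinite filter linking it to $\varepsilon_t$. The other two concern regressions that nest $\mathbf x_t$ with specially constructed fundamental and nonfundamental predictor vectors. For the upper bound, $\theta^N(L)$ is inverted in the forward operator, and $\eta_t$ is expanded in current and future structural shocks.

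The route through realisation theory delivers more, namely an ordering of whole covariance matrices. It requires correspondingly more: common coordinates for minimal models, the positive real lemma, and identification of its extreme solutions.

In the present proof the inequalities need no auxiliary predictors, nested regressions, forward expansions or matrix inequalities. They do not use the nonfundamental representation at all, because one orthogonality argument serves both bounds. Representation (3) appears only in part b), whose statement refers to it, and its innovation variance comes from the same reversal.

## 6 Conclusions

The two Robertson–Wright bounds express one fact applied at two places: neither end term of a moving average can have a larger variance than its univariate innovation. At the first term this gives the floor on $R^2$. At the last term, combined with the lag-$r$ autocovariance, it gives the ceiling.

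## Appendix

## A Proofs and Derivations

### A.1 Proof of Proposition 1

**Lemma 1** *Let $(e_{0,t},\ldots,e_{r,t})$ be white noise. Define a moving average and its reversal by*

$$z_t=e_{0,t}+e_{1,t-1}+\cdots+e_{r,t-r},\qquad \tilde z_t=\bar e_{r,t}+\bar e_{r-1,t-1}+\cdots+\bar e_{0,t-r}.$$

*Then $z_t$ and $\tilde z_t$ have the same autocovariances. If these are the autocovariances of $\theta(L)\varepsilon_t$, then $\|e_0\|\le\sigma_\varepsilon$ and $\|e_r\|\le\sigma_\varepsilon$.*

**Proof.** Terms with different dates are orthogonal, so for $k\ge0$

$$\langle z_t,z_{t-k}\rangle=\sum_{j=0}^{r-k}\langle e_{j+k},e_j\rangle=\sum_{j=0}^{r-k}\langle\bar e_j,\bar e_{j+k}\rangle=\langle\tilde z_t,\tilde z_{t-k}\rangle. \tag{9}$$

Since $|\theta_i|<1$, the filter $\theta(L)^{-1}=1+b_1L+b_2L^2+\cdots$ is absolutely summable. The variance of $\theta(L)^{-1}z_t$ depends only on the autocovariances of $z_t$, so it equals that of $\theta(L)^{-1}\theta(L)\varepsilon_t=\varepsilon_t$. But $\theta(L)^{-1}z_t$ is $e_{0,t}$ plus terms dated before $t$, which are orthogonal to $e_{0,t}$. Hence $\|e_0\|\le\sigma_\varepsilon$. Applying this conclusion to $\tilde z_t$ gives $\|e_r\|\le\sigma_\varepsilon$. ■

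**Part a).** Take $z_t=\lambda(L)y_t$ as in (8), so that $\|e_0\|=\sigma_u$. Its lag-$r$ autocovariance is $c\sigma_\varepsilon^2$ by (1), and $\langle e_r,e_0\rangle$ by (9). Cauchy–Schwarz and Lemma 1 give

$$\boxed{\;|c|\,\sigma_\varepsilon^2=|\langle e_r,e_0\rangle|\le\|e_r\|\,\sigma_u\le\sigma_\varepsilon\sigma_u\le\sigma_\varepsilon^2.\;} \tag{10}$$

Thus $|c|\sigma_\varepsilon\le\sigma_u\le\sigma_\varepsilon$, which by (2) and (4) is $R_F^2\le R^2\le R_N^2$.

By A6, $c\ne0$, so $R_N^2<1$. By A5, $\theta(L)/\lambda(L)=1+\sum_{k\ge1}\psi_kL^k$ is not identically 1. So $\sigma_y^2=\sigma_\varepsilon^2(1+\sum_{k\ge1}\psi_k^2)>\sigma_\varepsilon^2$, and $R_F^2>0$.

**Part b).** Since $\theta^N(L)=c^{-1}L^r\theta(L^{-1})$, the process $\theta^N(L)\eta_t$ is the reversal of $\theta(L)(\eta_t/c)$. By (9) it has the autocovariances of $\theta(L)\varepsilon_t$ exactly when $\sigma_\eta^2=c^2\sigma_\varepsilon^2$. So the predictive $R^2$ of (3), $1-\sigma_\eta^2/\sigma_y^2$, is $R_N^2$.

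The systems that attain the bounds are those of RW (Section 3.1). Let $(\phi,s)$ be either $(\theta,\sigma_\varepsilon)$ or $(\theta^N,|c|\sigma_\varepsilon)$. The $r$ polynomials $\lambda_{-i}$ form a basis for the polynomials of degree less than $r$, because at $1/\lambda_i$ only the $i$th is non-zero. Since $\phi-\lambda$ has degree at most $r$ and no constant term, there is a $\boldsymbol\beta$ with

$$\phi(L)=\lambda(L)+L\sum_{i=1}^r\beta_i\lambda_{-i}(L).$$

Take $u_t$ real and IID with variance $s^2$, and set every $v_{i,t}=u_t$. Then (7) reads $\lambda(L)y_t=\phi(L)u_t$, so the system lies in $\mathbb P_{\boldsymbol\lambda,\boldsymbol\theta}$. Its $R^2$ is $1-s^2/\sigma_y^2$, which is $R_F^2$ in the first case and $R_N^2$ in the second. ■

### A.2 Derivation for Unit MA Roots

Suppose only that $|\theta_i|\le1$. In Lemma 1 use the filter $\theta(\delta L)^{-1}$, with $0<\delta<1$. For $|a|\le1$,

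$$|1-\delta a|^2-\delta|1-a|^2=(1-\delta)(1-\delta|a|^2)\ge0,$$

so $|\theta(w)/\theta(\delta w)|^2\le\delta^{-r}$ for $|w|=1$. The variance of $\theta(\delta L)^{-1}z_t$ is $\sigma_\varepsilon^2$ times the average of this squared gain over the unit circle. The same orthogonality argument gives $\|e_0\|^2\le\delta^{-r}\sigma_\varepsilon^2$, and likewise for $e_r$. Letting $\delta\to1$ recovers Lemma 1, and hence (10). ■

[^1]: I have not had access to the proofs accompanying the 2019 article, so the detailed comparison in Section 5 refers to the 2012 paper.
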